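# On the Success of $L_2$Boosting Where the Lasso Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogt showed that the restricted nullspace property, which governs sparse recovery by basis pursuit and the Lasso, is not sufficient for recovery by $L_2$Boosting. We show that it is not necessary either, however much it is weakened. For every $s$, we construct a design with unit-norm columns and of size polynomial in $s$ on which $L_2$Boosting recovers all $s$-sparse vectors, with every step length. On the same design, the Lasso misses a $2$-sparse vector, no matter how it is tuned and how the columns are rescaled.

## 1 Introduction

This paper asks whether the Lasso must succeed on a design on which $L_2$Boosting always succeeds. We work in the noiseless linear model
$$Y=X\beta, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$, $p>n$, and $\beta$ is sparse. Basis pursuit [2], which is the limit of the Lasso [13] for vanishing penalty, recovers all vectors supported on a set $S$ exactly when $X$ has the restricted nullspace property $\mathrm{RN}(S,1)$. Vogt [15] proved that $L_2$Boosting can fail under $\mathrm{RN}(S,L)$ for arbitrarily large $L$. This leaves open whether $L_2$Boosting is simply the weaker method: does recovery of all sparse vectors by $L_2$Boosting imply some nullspace property, perhaps with a small constant $L$ or at a lower level of sparsity?

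The answer is no. For any $s\ge2$ and any $L\in(0,1)$, we construct a design with $p=O(s^6/L^2)$ columns on which $L_2$Boosting recovers every $s$-sparse vector, although $\mathrm{RN}(S,L)$ is violated for a set $S$ of size two. Scaling matters here, since shrinking a column can ruin the Lasso without affecting recovery by $L_2$Boosting. Our columns have unit norm, and the violation persists under every rescaling of them.

The two methods agree for orthonormal designs in the limit of small steps [1], and the Lasso agrees with forward stagewise regression under a positive cone condition [4]. In general, their paths differ [8]. The standard guarantee for exact recovery by $L_2$Boosting is due to Gribonval & Vandergheynst [7]. It rests on Tropp's exact recovery condition [14], which implies the nullspace property. The same condition characterizes recovery of all vectors on $S$ by orthogonal matching pursuit in $|S|$ steps, so success of that greedy method does imply success of basis pursuit; cp. [5, Chapters 3 and 4]. Luo, Spindler & Kueck [10] derive rates for $L_2$Boosting under sparse eigenvalue conditions, but not exact recovery. To our knowledge, no normalized design was known on which $L_2$Boosting recovers all $s$-sparse vectors and basis pursuit does not. In our example, $L_2$Boosting succeeds up to a sparsity of order $p^{1/6}$, while basis pursuit already fails at sparsity two.

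## 2 Notation and definitions

### 2.1 Notation

A vector is $s$-sparse if it has at most $s$ non-zero entries. We write $X_j$ for the columns of $X$, $e_j$ for standard basis vectors, and $b_S$ for the vector that agrees with $b$ on $S$ and vanishes elsewhere. The Euclidean norm is $\|\cdot\|$ and the $\ell_q$-norm is $\|\cdot\|_q$.

### 2.2 $L_2$Boosting

$L_2$Boosting [6] is also called matching pursuit [11]. For unit-norm columns and a step length $\nu\in(0,1]$, it starts from $\beta^{[0]}=0$ and iterates as follows. Given the residual $R^{[k]}=Y-X\beta^{[k]}$, choose an index $j$ that maximizes $|\langle X_j,R^{[k]}\rangle|$ and set
$$\beta^{[k+1]}=\beta^{[k]}+\nu\langle X_j,R^{[k]}\rangle e_j .$$
Ties may be broken in any way. The algorithm *recovers* $\beta$ if $\beta^{[k]}\to\beta$. Since
$$\|R^{[k+1]}\|^2=\|R^{[k]}\|^2-\nu(2-\nu)\|X^\top R^{[k]}\|_\infty^2, \tag{2.1}$$
we always have $\|X^\top R^{[k]}\|_\infty\to0$.

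### 2.3 The restricted nullspace property

The matrix $X$ satisfies $\mathrm{RN}(S,L)$ if no $b\neq0$ with $Xb=0$ fulfills $\|b_{S^c}\|_1\le L\|b_S\|_1$. The property becomes weaker as $L$ or $S$ becomes smaller.

## 3 The main result

**Theorem 1.** *There is an absolute constant $C_0$ such that, for any integer $s\ge2$ and any $L\in(0,1)$, there exists a design $X\in\mathbb R^{n\times p}$ with unit-norm columns and $n<p\le C_0s^6/L^2$ which has the following properties.*

*(a) For every step length $\nu\in(0,1]$ and every way of breaking ties, $L_2$Boosting recovers every $s$-sparse vector in model (1.1).*

*(b) For every invertible diagonal matrix $D$, there is a set $S$ with $|S|=2$ such that $XD$ violates $\mathrm{RN}(S,L)$.*

The design consists of many weakly coupled copies of one block. Each copy contains two almost identical columns $x_+$ and $x_-$, whose difference has a very cheap representation by columns of other copies. The Lasso therefore does not pay for $x_+-x_-$.

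$L_2$Boosting would enter the other copies only if the correlations of $x_+$ and $x_-$ with the residual differed noticeably. The remaining columns of the block prevent this. They draw the algorithm into a long detour, after which the errors in the coefficients of $x_+$ and $x_-$ have the same sign. The signs then agree forever, which keeps the two correlations close. The general idea of luring a greedy algorithm away from a cheap representation also underlies the slow convergence examples of Livshitz & Temlyakov [9].

### 3.1 Discussion of Theorem 1

By (a), distinct $s$-sparse vectors have distinct images under $X$, so each of them is the unique sparsest solution of its equation. In particular, no two columns are parallel. For unit-norm columns, this implies $\mathrm{RN}(S,1)$ whenever $|S|=1$. Hence the size two in (b) cannot be lowered.

The construction yields three further conclusions. Call a function $\mathrm{pen}:\mathbb R^p\to[0,\infty)$ a *sign-invariant convex penalty* if it is convex, vanishes exactly at $0$, and depends only on $|b_1|,\dots,|b_p|$. Examples are all weighted $\ell_1$-norms, sorted $\ell_1$-norms and the elastic net penalty.

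**Corollary 1.** *The design of Theorem 1 can be chosen such that the following also holds.*

*(i) For every sign-invariant convex penalty, there is a $2$-sparse $\beta\ne0$ such that*
$$\mathrm{pen}(\hat\beta)\le L\,\mathrm{pen}(\beta)$$
*whenever $\hat\beta$ minimizes $\mathrm{pen}(b)$ subject to $Xb=X\beta$, or minimizes $\|X\beta-Xb\|^2+\lambda\,\mathrm{pen}(b)$ for some $\lambda>0$.*

*(ii) There are constants $C_1,C_2$, depending only on $X$, with the following property. Let $Y=X\beta+\xi$, where $\beta$ is $s$-sparse and $\|X^\top\xi\|_\infty\le\omega$ for some $\omega>0$. If $\hat k$ is the first $k$ with $\|X^\top R^{[k]}\|_\infty\le C_1\omega$, then $\|\beta^{[\hat k]}-\beta\|_1\le C_2\omega$.*

*(iii) There are a $2$-sparse $\beta\neq0$ and a set of columns outside its support whose deletion makes $L_2$Boosting fail: on the reduced design, $\|\beta^{[k]}\|_1\le L\|\beta\|_1$ for all $k$.*

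By (i), the failure extends to all these penalties, even if they are tailored to $X$. By (ii), the success of $L_2$Boosting is stable under noise. Statement (iii) exhibits a further difference between the methods. Adding irrelevant columns can never turn a failure of basis pursuit into a success, but it can do so for $L_2$Boosting.

Our design is very badly conditioned and the constant $C_2$ is large. We make no claim about typical designs, and we have not optimized the exponent $6$.

### 3.2 Proof of Theorem 1

Because the copies of the block interact, we analyze the block under an inexact version of the algorithm, in the spirit of the weak greedy algorithms of Temlyakov [12].

Let $\mathcal D$ be a basis of unit vectors of a Euclidean space $\mathcal H$, with two distinguished elements
$$x_\pm=f\pm\varepsilon y,\qquad f\perp y,$$
and let $N\ge1$. For $r\in\mathcal H$, put $\mu(r)=\max_{x\in\mathcal D}|\langle x,r\rangle|$. A step $r\mapsto r-ax$ with $x\in\mathcal D$ and $a\ne0$ is *admissible* if

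- **(A1)** $\operatorname{sign}(a)\langle x,r\rangle\ge0.9\,\mu(r)$ and $|a|\le1.1\,\mu(r)$;
- **(A2)** if $x=x_\pm$, then $\pm\operatorname{sign}(a)\langle y,r\rangle\ge-\mu(r)/N$.

**Lemma 1.** *Let $s\ge2$, $0<\varepsilon\le10^{-4}$ and $C_*=2\cdot10^4$. There exist $\mathcal D$ and $N$ as above such that $|\mathcal D|$ and $N$ are at most an absolute constant times $s/\varepsilon$, $1/N\le\|y\|^2\le2/N$, and the following holds. If $r$ is obtained by finitely many admissible steps from a linear combination of at most $s$ elements of $\mathcal D$, then*
$$|\langle y,r\rangle|\le C_*\,\mu(r). \tag{3.1}$$

The point is that $C_*$ does not depend on $\varepsilon$. For arbitrary $r\in\mathcal H$, the best constant in (3.1) is $1/\varepsilon$. We first derive the theorem and then prove the lemma.

**The design.** Put $B=200C_*s$ and $\varepsilon=L/(12B)$, and apply Lemma 1. Let $M$ be a power of two with $B^2N\le M\le2B^2N$, let $H$ be a symmetric $M\times M$ Hadamard matrix, and set
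$$Q=\frac1{\sqrt M}\begin{pmatrix}0&H\\H&0\end{pmatrix}.$$
This matrix is symmetric and orthogonal and has zero diagonal. Its columns and the standard basis form a pair of incoherent bases as in Donoho & Huo [3].

Let $\hat f=f/\|f\|$ and $\hat y=y/\|y\|$, and let $\mathcal H'$ be their orthogonal complement in $\mathcal H$. Identify $\mathbb R^n$ with the orthogonal sum of $\mathbb R^{2M}$ and $2M$ copies of $\mathcal H'$. For $1\le c\le2M$, define $U_c:\mathcal H\to\mathbb R^n$ by
$$U_c\hat f=e_c,\qquad U_c\hat y=Qe_c,$$
and by mapping $\mathcal H'$ identically onto its $c$-th copy. Each $U_c$ is an isometry because $Q_{cc}=0$.

The columns of $X$ are the unit vectors $U_cx$ with $1\le c\le2M$ and $x\in\mathcal D$. Thus $p=2M|\mathcal D|=n+2M$. As $N$ and $|\mathcal D|$ are $O(s^2/L)$ and $M=O(s^4/L)$, we get $p=O(s^6/L^2)$. We call the columns $U_cx_\pm$ *paired*.

**Property (b).** For every $c$,
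$$U_cx_+-U_cx_-=2\varepsilon\|y\|\,Qe_c=\frac{\varepsilon\|y\|}{\|f\|}\sum_dQ_{dc}\,(U_dx_++U_dx_-). \tag{3.2}$$
Write this identity as $X\beta^{(c)}=Xb^{(c)}$. The vector $\beta^{(c)}$ has entries $1$ and $-1$ on a set $S_c$ of size two. The vector $b^{(c)}$ vanishes on $S_c$ and has entries of modulus $\ell/M$ on $M$ other pairs. Since $\|f\|\ge1/2$,
$$\ell:=\varepsilon\sqrt M\,\|y\|/\|f\|\le4B\varepsilon=L/3 .$$
Given $D$, let $W_c=\sum_{j\in S_c}|D_{jj}|^{-1}$ and choose $c$ with maximal $W_c$. The vector $D^{-1}(\beta^{(c)}-b^{(c)})$ lies in the nullspace of $XD$. Its $\ell_1$-norm is $W_c$ on $S_c$ and at most $\ell W_c$ off $S_c$. This proves (b).

**Property (a).** With Corollary 1 in mind, we allow $Y=X\beta+\xi$ with $\|X^\top\xi\|_\infty\le\omega$. The theorem is the case $\xi=0$, $\omega=0$.

Let $\beta$ be $s$-sparse, and let $A$ be the set of the at most $s$ copies that meet its support. At iteration $k$, define $r_c=\sum_{x\in\mathcal D}(\beta-\beta^{[k]})_{(c,x)}\,x$ and $\Lambda=\max_c\mu(r_c)$. Then
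$$R^{[k]}=\sum_cU_cr_c+\xi .$$
Set $C_1=200N/\varepsilon$, and let $\hat k\le\infty$ be the first $k$ with $\|X^\top R^{[k]}\|_\infty\le C_1\omega$. We show by induction that each of the first $\hat k$ iterations performs an admissible step on some $r_c$ with $c\in A$.

Suppose this holds for the first $k\le\hat k$ iterations. Then $r_d=0$ for $d\notin A$. For $d\in A$, Lemma 1 gives $|\langle\hat y,r_d\rangle|\le C_*\sqrt N\Lambda$, and $f=(x_++x_-)/2$ gives $|\langle\hat f,r_d\rangle|\le2\Lambda$. For $c\ne d$ and $h\in\mathcal H$,
$$\langle U_ch,U_dr_d\rangle=Q_{cd}\big(\langle h,\hat f\rangle\langle\hat y,r_d\rangle+\langle h,\hat y\rangle\langle\hat f,r_d\rangle\big).$$
The modulus of this expression is at most $2C_*\Lambda/B$ if $\|h\|=1$, and at most $3\Lambda/(BN)$ if $h=y$. Summing over $d\in A\setminus\{c\}$, we find for all $c$ and all $x\in\mathcal D$ that
$$|\langle U_cx,R^{[k]}\rangle-\langle x,r_c\rangle|\le\frac{\Lambda}{100}+\omega,\qquad |\langle U_cy,R^{[k]}\rangle-\langle y,r_c\rangle|\le\frac{\Lambda}{100N}+\frac\omega\varepsilon. \tag{3.3}$$

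If $k<\hat k$, then $C_1\omega<1.01\Lambda+\omega$. Hence $\Lambda>0$ and $\omega\le\varepsilon\Lambda/(100N)$, so the two bounds in (3.3) are at most $\Lambda/50$ and $\Lambda/(50N)$.

Let $U_cx$ be the selected column and put $a=\nu\langle U_cx,R^{[k]}\rangle$. The correlation $\langle U_cx,R^{[k]}\rangle$ has modulus between $0.98\Lambda$ and $1.02\Lambda$. Therefore
$$\mu(r_c)\ge\operatorname{sign}(a)\langle x,r_c\rangle\ge0.96\Lambda ,$$
which shows that $c\in A$ and that (A1) holds. If $x=x_\pm$, comparing the selected column with $U_cx_\mp$ gives $\pm\operatorname{sign}(a)\langle U_cy,R^{[k]}\rangle\ge0$. Now (A2) follows from the second bound in (3.3), and the induction is complete.

By (3.3), $0.99\Lambda\le\|X^\top R^{[k]}\|_\infty+\omega$ for all finite $k\le\hat k$. Since $\mathcal D$ is a basis, $\mu(r)$ is equivalent to the $\ell_1$-norm of the coefficients of $r$. Thus, with $C$ depending only on $X$,
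$$\|\beta^{[k]}-\beta\|_1\le C\big(\|X^\top R^{[k]}\|_\infty+\omega\big)\qquad\text{for all finite }k\le\hat k. \tag{3.4}$$
Now let $\xi=0$ and $\omega=0$. If $\hat k<\infty$, the algorithm reaches $\beta$ and stays there. Otherwise (3.4) and (2.1) give $\beta^{[k]}\to\beta$. This proves (a). It remains to prove the lemma.

**Proof of Lemma 1.**

*Step 1: The block.* Set
$$\gamma=1/20,\qquad m=10s,\qquad K=\lceil10^4/\varepsilon\rceil,\qquad N=10^8sK .$$
A last parameter $\eta>0$ is taken sufficiently small in terms of $s$ and $\varepsilon$. In this proof, constants in $O(\cdot)$ may depend on $s$ and $\varepsilon$, but not on $\eta$ or on the sequence of steps.

Let $\mathcal H$ be spanned by the following mutually orthogonal pieces:

- unit vectors $u,q_1,q_2$;
- vectors $g_0,\dots,g_K$ with $\|g_i\|^2=N^{-i-1}$;
- for each $i\in\{*,0,1,\dots,K\}$, an $(m-1)$-dimensional space spanned by vectors $v_{i1},\dots,v_{im}$ with $\langle v_{il},v_{il'}\rangle=1(l=l')-1/m$.

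For fixed $i$, the $v_{il}$ sum to zero, and $\sum_l\langle v_{il},r\rangle^2$ is the squared norm of the projection of $r$ onto their span. Define
$$z_0=g_0,\qquad z_i=g_i+\gamma u\quad(1\le i\le K),\qquad z_*=-2g_0+\gamma\sum_{i=1}^Kg_i,$$
$$f=\alpha u+\eta q_1,\qquad y=g_0+\sqrt{600/\varepsilon}\;\eta q_2 .$$
The set $\mathcal D$ consists of $x_\pm=f\pm\varepsilon y$ and of $K+2$ *groups*. Group $i$ has the elements $x_{il}=z_i+\sigma_iv_{il}$, $1\le l\le m$, whose mean is $z_i$. The numbers $\alpha,\sigma_i>0$ are chosen to make all elements unit vectors. For small $\eta$, we have $0.99\le\alpha\le1$, $\sigma_i^2\ge0.99$ and $1/N\le\|y\|^2\le2/N$.

The identity
$$\gamma^2Ku=\gamma\sum_{i=1}^Kz_i-z_*-2z_0 \tag{3.5}$$
shows that the span of $\mathcal D$ contains $u$, and hence all of $\mathcal H$. As $|\mathcal D|=(K+2)m+2=\dim\mathcal H$, the set $\mathcal D$ is a basis.

For $r\in\mathcal H$, write $\mu=\mu(r)$. Let $\theta_\pm$ and $\theta_{il}$ be the coefficients of $r$ in this basis, and put
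$$\Theta_i=\sum_l\theta_{il},\qquad t=\varepsilon(\theta_+-\theta_-),\qquad F=\theta_++\theta_- .$$
Direct computation gives
$$\langle g_0,r\rangle=\frac{t+\Theta_0-2\Theta_*}{N},\qquad \langle g_i,r\rangle=\frac{\Theta_i+\gamma\Theta_*}{N^{i+1}}\quad(i\ge1),\qquad \langle u,r\rangle=\alpha F+\gamma\sum_{i=1}^K\Theta_i, \tag{3.6}$$
$$\langle f,r\rangle=\alpha\langle u,r\rangle+\eta^2F,\qquad \langle y,r\rangle=\langle g_0,r\rangle+600\eta^2(\theta_+-\theta_-). \tag{3.7}$$
The vectors $f$ and $z_i$ are averages of elements of $\mathcal D$, so their inner products with $r$ are at most $\mu$ in modulus. Together with (3.5), this yields
$$|\langle g_0,r\rangle|\le\mu,\qquad|\langle u,r\rangle|\le21\mu,\qquad|\langle g_i,r\rangle|\le3\mu,\qquad|\langle v_{il},r\rangle|\le3\mu. \tag{3.8}$$
Inserting these bounds into (3.6), we get
$$t=2\Theta_*-\Theta_0+O(\mu),\qquad\alpha F=\gamma^2K\Theta_*+O(\mu). \tag{3.9}$$
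For $0\le i\le K$, let $P_i$ be the orthogonal projection onto the span of $u$, $g_0,\dots,g_i$ and all the $v_{jl}$. By (3.8) and the definitions of $f$ and $y$,
$$\|P_ir\|^2\le10N^{i+1}\mu^2,\qquad\|r\|^2=\|P_Kr\|^2+\eta^2F^2+600\varepsilon\eta^2(\theta_+-\theta_-)^2. \tag{3.10}$$

Call $r$ *regular* if $600\eta^2(|\theta_+|+|\theta_-|)\le\mu/N$. For regular $r$, (3.7) gives
$$|\langle u,r\rangle|\le2\mu,\qquad|\langle y,r\rangle-\langle g_0,r\rangle|\le\mu/N. \tag{3.11}$$
In particular, regular vectors satisfy (3.1).

*Step 2: Three facts about admissible steps.* Fix a sequence of admissible steps that starts from a combination of at most $s$ elements of $\mathcal D$. We call these elements *exceptional*. We may assume that $r\ne0$ throughout, since $r=0$ satisfies (3.1) and allows no further step. A group is *dormant* as long as none of its non-exceptional elements has been used in a step.

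**(F1)** *A dormant group $i$ has $|\Theta_i|\le3s\mu$. If moreover $|\langle z_i,r\rangle|\le0.6\mu$, it is still dormant after the next step.*

Indeed, $\langle x_{il}-x_{il'},r\rangle=\sigma_i^2(\theta_{il}-\theta_{il'})$, and the non-exceptional elements have coefficient zero. Hence the at most $s$ other coefficients are bounded by $3\mu$. The non-exceptional elements also share a common inner product with $r$. If $|\langle z_i,r\rangle|\le0.6\mu$, its modulus is at most $(0.6m+s)\mu/(m-s)=7\mu/9$, so (A1) rules these elements out.

**(F2)** *Let $P$ be an orthogonal projection and let $r'=r-ax$ be an admissible step with $|\langle x-Px,r\rangle|\le\delta\mu$. Then*
$$\|Pr'\|^2\le\|Pr\|^2-(0.7-2\delta)|a|\mu .$$

This follows from (A1) by expanding the square.

**(F3)** *Suppose that, over an interval of time, a quantity $V\ge0$ is non-increasing and satisfies $V\le T\mu^2$ for a constant $T$. Suppose also that certain marked steps lower $V$ by at least $0.3|a|\mu$. Then the sum of $|a|$ over the marked steps is at most $7T$ times the value of $\mu$ at the start of the interval.*

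Indeed, a marked step lowers $\sqrt V$ by at least $0.15|a|/\sqrt T$, and initially $\sqrt V\le\sqrt T\mu$.

*Step 3: The initial phase.* Let $k_0$ be the first time at which $|t|\ge N\mu/4$. Here and below, a time that is never reached is set to $\infty$.

Suppose that all groups are dormant at some time before $k_0$. By (F1) and (3.9), $|\theta_+|+|\theta_-|=O(\mu)$, so $r$ is regular for small $\eta$. By (F1) and (3.6),
$$|\langle g_0,r\rangle|\le0.26\mu,\qquad\sum_{i\ge1}|\langle g_i,r\rangle|\le0.01\mu .$$
Together with (3.11), this gives $|\langle z_i,r\rangle|\le0.6\mu$ for every group. By induction, all groups are dormant up to time $k_0$, and (3.1) holds before $k_0$.

If $k_0=\infty$, we are done. Otherwise, note that admissibility and (3.1) are unaffected if the whole sequence is multiplied by a non-zero real number. We may thus assume that at time $k_0$,
$$t=1,\qquad\mu\le4/N,\qquad|\Theta_*|,|\Theta_0|\le12s/N .$$

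*Step 4: The detour.* Let $\tau_i=200N^{-i-1}$ for $1\le i\le K$, and let $\tau_{K+1}=\eta^{3/2}$, which is below $\tau_K$ for small $\eta$. For $1\le i\le K+1$, let $k_i$ be the first time $k\ge k_{i-1}$ at which $\mu\le\tau_i$. *Stage $i$*, for $0\le i\le K$, consists of the steps made at times $k_i\le k<k_{i+1}$.

We prove by induction over $k_0\le k\le k_{K+1}$ that

- $|\Theta_*|\le300$ and $|\Theta_0|\le300$;
- group $j$ is dormant if $k\le k_j$, for $1\le j\le K$;
- group $0$ is dormant if $k\le k_1$.

These claims hold at $k_0$. Assume that they hold up to a time $k$ with $k_i\le k<k_{i+1}$. Then $\mu>\tau_{i+1}\ge\eta^{3/2}$. By (3.9),
$$\eta^2(|\theta_+|+|\theta_-|)=O(\eta^2(1+\mu))=O(\eta^{1/2}\mu),$$
so $r$ is regular for small $\eta$. If $i<K$, then (3.6) and (F1) give
$$\sum_{j>i}|\langle g_j,r\rangle|\le\frac{2(3s\mu+15)}{N^{i+2}}\le\frac\mu5. \tag{3.12}$$
For $i=K$, the sum is empty.

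By (3.11) and (3.12), $|\langle z_j,r\rangle|\le0.3\mu$ for $j>i$. If $i=0$, the identity $2z_0=\gamma\sum_{j\ge1}g_j-z_*$ also gives $|\langle z_0,r\rangle|\le0.6\mu$. By (F1), the claims on dormancy hold at time $k+1$.

To bound $\Theta_*$ and $\Theta_0$, observe that $|\langle x-P_ix,r\rangle|\le\mu/5$ for every $x\in\mathcal D$. For $x_\pm$, this follows from regularity. For the other elements, $x-P_ix$ equals $0$, or $g_j$ with $j>i$, or $\gamma\sum_{j>i}g_j$, and (3.12) applies. By (F2),
$$\text{every step of stage } i \text{ lowers } \|P_ir\|^2 \text{ by at least } 0.3|a|\mu. \tag{3.13}$$

In stage $0$, we apply (F3) with $V=\|P_0r\|^2$ and $T=10N$. This gives
$$\sum_{\text{stage }0}|a|\le7\cdot10N\cdot4/N=280. \tag{3.14}$$

In stage $i\ge1$, let $P_i'$ be the orthogonal projection onto the span of $g_0,\dots,g_{i-1}$ and of the $v_{jl}$ with $j\in\{*,0,\dots,i-1\}$. There are three kinds of steps.

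1. The element $x$ lies in one of the groups $*,0,\dots,i-1$. Then $x-P_i'x$ equals $\gamma\sum_{j\ge i}g_j$, or $0$, or $\gamma u$. By (3.8), (3.11) and (3.12), (F2) applies with $\delta=1/5$. Hence $\|P_i'r\|^2$ drops by at least $0.3|a|\mu$.
2. The element $x$ lies in a group $j\ge i$. Then $P_i'x=0$, and $\|P_i'r\|^2$ does not change.
3. The element is $x_\pm$. Then $P_i'x=\pm\varepsilon g_0$. By (A1), (A2) and (3.11), the change in $\|P_i'r\|^2$ is
$$\mp2a\varepsilon\langle g_0,r\rangle+a^2\varepsilon^2/N\le(4\varepsilon+1.1\varepsilon^2)|a|\mu/N\le0.3|a|\mu/N .$$

In view of (3.13), the quantity
$$V=\|P_i'r\|^2+\|P_ir\|^2/N$$
is therefore non-increasing in stage $i$, and steps of the first kind lower it by at least $0.3|a|\mu$. Since $\|P_i'r\|\le\|P_{i-1}r\|$, (3.10) gives $V\le20N^i\mu^2$. By (F3),
$$\sum_{\text{stage }i,\ x\text{ in group }*\text{ or }0}|a|\le7\cdot20N^i\tau_i=\frac{28000}N\le\frac{0.001}K. \tag{3.15}$$

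The bounds (3.14) and (3.15) hold for all steps up to and including the one made at time $k$. Hence $|\Theta_*|,|\Theta_0|\le300$ at time $k+1$, which completes the induction. In particular, $r$ is regular at all times before $k_{K+1}$, so (3.1) holds at these times. We may thus assume that $k_{K+1}<\infty$.

We now locate $r$ at time $k_{K+1}$. At time $k_1$, (3.14) gives $|t-1|\le280\varepsilon\le0.028$. At the same time, $|\Theta_0|\le3s\tau_1$ by (F1), and $|t+\Theta_0-2\Theta_*|\le N\tau_1$ by (3.6) and (3.8). By (3.15), it follows that at time $k_{K+1}$,
$$0.48\le\Theta_*\le0.52,\qquad|\Theta_0|\le0.01 .$$
Since $\mu\le\eta^{3/2}$ at that time, (3.9) yields $|t|\le1.1$ and $F\ge K/1000\ge10/\varepsilon$ for small $\eta$. Consequently, $|\theta_+-\theta_-|\le0.11F$ and $\min(\theta_+,\theta_-)\ge0.4F$. Moreover, $\|P_Kr\|^2=O(\eta^3)$, so (3.10) gives $\|r\|\le2\eta F$. At time $k_{K+1}$, the vector $r$ therefore lies in the cone
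$$\mathcal C=\{r\in\mathcal H:\ \|r\|\le10\eta\min(\theta_+,\theta_-)\}.$$

*Step 5: The cone $\mathcal C$.* Every $r\in\mathcal C$ satisfies (3.1). Indeed, $\theta_\pm\ge0$ implies $|\theta_+-\theta_-|\le F$, and (3.7) and (3.8) give $\eta^2F\le22\mu$. Hence
$$|\langle y,r\rangle|\le\mu+600\cdot22\mu\le C_*\mu .$$

It remains to show that an admissible step $r'=r-ax$ cannot leave $\mathcal C$. By (F2) with $P$ the identity,
$$\|r'\|\le\|r\|-0.35|a|\mu/\|r\|. \tag{3.16}$$
So we only need to consider steps that lower $\theta_+$ or $\theta_-$. The two cases are symmetric, and we take $x=x_-$ and $a>0$. We must show that $\|r'\|\le10\eta(\theta_--a)$.

If $\mu\ge30\eta\|r\|$, then (3.16) gives $\|r'\|\le\|r\|-10\eta a$, which suffices.

Suppose that $\mu<30\eta\|r\|$. For small $\eta$, the first part of (3.10) gives $\|P_Kr\|^2\le\|r\|^2/2$. As $600\varepsilon\le1$, the second part gives $\|r\|^2/2\le2\eta^2(\theta_+^2+\theta_-^2)$. Thus
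$$\eta\max(\theta_+,\theta_-)\ge\|r\|/3 .$$
By (A2), $\langle y,r\rangle\le\mu/N$. With (3.7) and (3.8), this yields
$$600\eta^2(\theta_+-\theta_-)\le2\mu<60\eta\|r\|,$$
that is, $\eta(\theta_+-\theta_-)\le\|r\|/10$. Combining the two estimates, we obtain $\eta\theta_-\ge\|r\|/5$. Finally, (A1) gives $\eta a\le33\eta^2\|r\|\le\|r\|/10$ for small $\eta$. Therefore
$$10\eta(\theta_--a)\ge\|r\|\ge\|r'\| .$$
Hence $r$ stays in $\mathcal C$ from time $k_{K+1}$ on, and (3.1) holds at all times. ∎

### 3.3 Proof of Corollary 1

We keep the notation of Section 3.2.

(i) Among the indices of the paired columns, let $j$ maximize $\mathrm{pen}(e_j)$. Let $c$ be its copy and take $\beta=\beta^{(c)}$. The vector $e_j$ is the average of two vectors obtained from $\beta$ by sign changes, so $\mathrm{pen}(e_j)\le\mathrm{pen}(\beta)$. The vector $b^{(c)}$ is supported on paired columns and has $\ell_1$-norm $2\ell\le L<1$. By convexity and sign invariance,
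$$\mathrm{pen}(b^{(c)})\le2\ell\,\mathrm{pen}(e_j)\le L\,\mathrm{pen}(\beta).$$
Since $Xb^{(c)}=X\beta$ by (3.2), a minimizer of either problem satisfies $\mathrm{pen}(\hat\beta)\le\mathrm{pen}(b^{(c)})$.

(ii) The index $\hat k$ is finite by (2.1). The claim follows from (3.4) with $C_2=C(C_1+1)$.

(iii) Keep only the paired columns and take $\beta=\beta^{(c)}$ for any $c$. All residuals then lie in $\mathbb R^{2M}$. The two columns of copy $d$ have mean $\|f\|e_d$, so the largest absolute correlation with a residual $R$ is at least $\|f\|\,\|R\|/\sqrt{2M}$. By (2.1), an iteration that changes a coefficient by $a$ lowers $\|R\|$ by at least $|a|\,\|f\|/(2\sqrt{2M})$. As $\|Y\|=2\varepsilon\|y\|$, we conclude that for all $k$,
$$\|\beta^{[k]}\|_1\le\frac{2\sqrt{2M}\,\|Y\|}{\|f\|}=4\sqrt2\,\ell\le2L=L\|\beta\|_1 .\qquad∎$$
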